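\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{known}{Ruscheweyh's theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\MK}{\mathrm{MK}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Stable functions of negative degree: Markov-Krein transforms beyond sums and products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The $c$-convolution of Mergny and Potters behaves like a finite free convolution of ``polynomials of degree $-c$''. We introduce the matching version of multivariate stable polynomials and prove a Borcea--Br\"and\'en theorem for it: a continuous linear operator acting on one variable preserves stability, for any number of other variables, if and only if its symbol is stable. We deduce that the partition function of a directed polymer on a finite acyclic graph is a Markov-Krein transform of order $c$ whenever its weights are independent non-negative Markov-Krein transforms of order $c$. In particular, the one-point law of the one-dimensional stochastic heat equation started from a Dirac mass is infinitely divisible. We also prove negative degree versions of the real-rootedness theorems of Heilmann--Lieb and Marcus--Spielman--Srivastava for Gaussian random matrices, and a gamma convolution structure for energy exchange models with a fixed sequence of collisions and independent gamma initial energies.
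\end{abstract}

\section{Introduction}

The rank one Harish-Chandra-Itzykson-Zuber (HCIZ) integral of a self-adjoint matrix $\mathbf H$ of size $N$ carries the same information as $\det(z-\mathbf H)^{-\beta/2}$. In the high temperature regime $N\beta/2\to c$, this function is replaced by
\begin{align}\label{MK}
U^{(c)}_\mu(z):=\exp\Big\{-c\int\log(z-x)\,\mu(dx)\Big\}=\E\,(z-X)^{-c},
\end{align}
where $\mu$ is the limiting spectral measure and the law of $X$ is its \emph{Markov-Krein transform}. We write $\MK_c$ for the class of variables $X$ obtained in this way from probability measures. Mergny and Potters \cite{MP} defined the $c$-convolution by adding two independent variables of $\MK_c$ (see also \cite{BCG}). It interpolates between the classical and the free convolution. They also noted a parallel with the finite free convolution \cite{MSSff}: at $c=-N$, the role of $U^{(c)}_\mu$ is played by a real-rooted polynomial of degree $N$.

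The finite free convolution belongs to a much larger theory, that of \emph{stable polynomials} in several variables. Its central result is the description of stability preserving operators by Borcea and Br\"and\'en \cite{BB}. The theory explains why matching polynomials \cite{HL} and mixed characteristic polynomials \cite{MSS} have real roots, and why particle counts in the symmetric exclusion process are sums of independent Bernoulli variables \cite{BBL,Lig}. It is natural to ask whether such a theory also lies behind the $c$-convolution. Table \ref{tab} gives the dictionary that we establish.

\begin{table}[htb]
\centering
\begin{tabular}{|c||c|}
\hline
Degree $N$ & Degree $-c$\\
\hline
real-rooted polynomial & $U^{(c)}_\mu$\\
finite free convolution & $c$-convolution\\
stable polynomial & stable function, Eq.~\eqref{def}\\
Grace--Walsh--Szeg\H{o} polarization & Dirichlet average\\
$\E\det(z-\mathbf H)$ & $\E\det(z-\mathbf H)^{-\beta/2}$\\
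exclusion, sums of Bernoulli variables & energy exchange, sums of gamma variables\\
\hline
\end{tabular}
\caption{Positive and negative degree. The first two lines are from \cite{MP}.}\label{tab}
\end{table}

Earlier work in negative degree concerns one complex variable. The positivity of the $c$-convolution, left open in \cite{MP,BCG}, was recently proved by Mergny \cite{M26}. Using prestarlike functions, he showed that $\MK_c$ is closed under independent sums, and under independent products of non-negative variables. Before that, Bondesson \cite{Bon15} had proved that generalized gamma convolutions (GGC) are closed under independent products. Iterating these theorems only reaches formulas in which each variable appears once. It does not reach the sum over the paths of a bridge,
\[
X_1X_2+X_1X_3X_5+X_4X_5 ,
\]
nor general random matrices without rotational invariance.

In this note we define stable functions of negative degree in any number of variables. We characterize the continuous operators in one variable which preserve stability in the presence of other variables (Theorem \ref{symbol}). We also show that Gaussian convolution in all variables preserves stability when the covariances are non-negative (Theorem \ref{heat}). To our knowledge, the following consequences are new.
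\begin{itemize}
\item On every finite acyclic graph, a sum over paths of products of independent non-negative $\MK_c$ weights is in $\MK_c$, and the same holds for GGC weights (Theorem \ref{polymer}). Hence the solution of the one-dimensional stochastic heat equation started from a Dirac mass is a GGC at each point.
\item Every quadratic form with non-negative coefficients in independent GGC variables is a GGC (Corollary \ref{quad}).
\item Let $\beta=1,2$, and let $\mathbf H$ either have independent centered Gaussian entries with arbitrary variances, or be a sum of independent Gaussian rank one matrices with arbitrary covariances. Then $\E\det(z-\mathbf H)^{-\beta/2}=U_\mu^{(N\beta/2)}(z)$ for a \emph{positive} measure $\mu$ (Theorem \ref{rmt}).
\item In the Kipnis--Marchioro--Presutti model with a fixed sequence of collisions and independent exponential initial energies, the energy of any region is a GGC (Theorem \ref{kmp}).
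\end{itemize}

The mechanism is the following. In positive degree, stability is just the absence of zeros. In negative degree one must also control each logarithmic derivative. We require the $j$-th one to lie in a disc that depends on $z_j$ only. Averaging over another variable replaces it by a mean with complex weights, and a classical theorem of Ruscheweyh says that such means stay in the convex hull, hence in the disc. That theorem is our main outside input. The use of prestarlike functions for the $c$-convolution is due to \cite{M26}, and the language of symbols is that of \cite{BB}.

Section \ref{review} collects the one-variable facts. Section \ref{stable} contains the definition and the two preservation theorems. Sections \ref{secpol}, \ref{secrmt} and \ref{seckmp} treat polymers, random matrices and energy exchange, and can be read in any order.

\section{Review of some results in one variable}\label{review}

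\subsection{The Markov-Krein transform}

Let $\HH$ be the open upper half-plane and $\DD$ the open unit disc. For $c\ge0$ and $z\in\HH$ we define the closed disc
\begin{align}
\Delta_c(z):=\Big\{\ell\in\mathbb C:\ \Big|\ell-\frac{\ii c}{2\im z}\Big|\le\frac{c}{2\im z}\Big\}=\big\{\ell:\ |\ell|^2\im z\le c\im\ell\big\}.
\end{align}
It depends only on the ratio $c/\im z$ and increases with it. Moreover $\Delta_c(z)+\Delta_{c'}(z)=\Delta_{c+c'}(z)$. Let $\St(c)$ be the set of zero-free holomorphic functions $F$ on $\HH$ with $F'(z)/F(z)\in\Delta_c(z)$ for all $z$.

\begin{lemma}\label{nev}
A zero-free holomorphic function $F$ on $\HH$ is in $\St(c)$ if and only if
\begin{align}\label{rep}
\frac{F'(z)}{F(z)}=\int_\R\frac{m(dx)}{x-z}
\end{align}
for a positive measure $m$ of mass at most $c$. In that case $m(\R)=\lim_{\eta\to\infty}\eta\,|F'(\ii\eta)/F(\ii\eta)|$.
\end{lemma}
\begin{proof}
If $F\in\St(c)$, then $\im(F'/F)\ge0$ and $\eta|F'/F|(\ii\eta)\le c$, so \eqref{rep} is Nevanlinna's representation. The converse is the Cauchy--Schwarz inequality. The last claim follows by dominated convergence.
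\end{proof}

Let $c>0$, and let $\mu$ be a probability measure with $\int\log(1+|x|)\mu(dx)<\infty$. If $P$ is a Dirichlet process with parameter $c\mu$, then $\int|x|P(dx)<\infty$ almost surely and $X=\int xP(dx)$ satisfies \eqref{MK} on $\HH$, see \cite{LR}. Relation \eqref{MK} determines the law of $X$, and we write $X\in\MK_c$ for variables with such a law. Images of Dirichlet processes are Dirichlet processes. Truncating $x$ therefore shows that $X$ is a limit of bounded variables of $\MK_c$.

We also use the classical finite version of \eqref{MK}. If $(D_1,\dots,D_n)$ has the Dirichlet law with parameters $(c_1,\dots,c_n)$ and $c=\sum c_j$, then
\begin{align}\label{dir}
\E\Big(\sum_j D_jz_j\Big)^{-c}=\prod_j z_j^{-c_j}\qquad(z\in\HH^n).
\end{align}
In particular a $\mathrm{Beta}(a,b)$ variable is in $\MK_{a+b}$.

\begin{lemma}[cf.\ \cite{M26}]\label{mk}
A real variable $X$ is in $\MK_c$ if and only if $F(z)=\E(z-X)^{-c}$ is in $\St(c)$. The class $\MK_c$ is closed under real affine maps and under convergence in law. If $X\in\MK_c$ is non-negative, then $\mu$ is carried by $[0,\infty)$ and
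\begin{align}\label{cut}
\E(\zeta+X)^{-c}=\exp\Big\{-c\int\log(\zeta+x)\mu(dx)\Big\}\qquad(\zeta\notin(-\infty,0]).
\end{align}
\end{lemma}
\begin{proof}
Lemma \ref{nev} gives $U_\mu^{(c)}\in\St(c)$. Conversely, let $F\in\St(c)$. As $\eta\to\infty$ we have $(\ii\eta)^cF(\ii\eta)\to1$ and $(\ii\eta)^{c+1}F'(\ii\eta)\to-c$. Thus $m=c\mu$ with $\mu$ a probability measure. Integrating \eqref{rep} gives
\[
\log\frac{\eta^c|F(\ii\eta)|}{|F(\ii)|}=\frac c2\int\log\frac{1+x^2}{1+x^2/\eta^2}\,\mu(dx),
\]
so $\mu$ has a logarithmic moment by monotone convergence. Then $F/U^{(c)}_\mu$ is constant, and its limit at $\ii\infty$ is $1$.

Affine invariance is read on \eqref{MK}; for the reflection, replace $z$ by $-\bar z$ and conjugate. Convergence in law gives locally uniform convergence of $F$ to a limit which is not identically zero, and Hurwitz's theorem applies. Finally, if $X\ge0$, then $e^{\ii\pi c}F$ extends holomorphically across $(-\infty,0)$ and is positive there. By Stieltjes inversion $\mu$ has no mass on that half-line, and \eqref{cut} follows by analytic continuation.
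\end{proof}

We write $\gamma_k$ for a gamma variable of shape $k$ and scale $1$. A variable $X\ge0$ is a \emph{generalized gamma convolution} (GGC) if
\[
\E e^{-sX}=\exp\Big\{-as-\int_{(0,\infty)}\log(1+sx)\,\tau(dx)\Big\}\qquad(s\ge0)
\]
with $a\ge0$ and $\tau$ a positive measure. These are exactly the limits in law of finite sums of independent scaled gamma variables. The class is closed under convergence in law. Its members are infinitely divisible, self-decomposable and unimodal, and it contains the log-normal and inverse gamma laws. We refer to \cite{Bon92} for these facts.

\subsection{Prestarlike functions}

For $c>0$, let $\mathcal K_c$ be the set of zero-free holomorphic functions $A$ on $\DD$ such that
\[
\frac{A'(u)}{A(u)}=\int_{|\xi|=1}\frac{\xi}{1-\xi u}\,\tilde m(d\xi)
\]
for a positive measure $\tilde m$ of mass $c$. By Herglotz's theorem, this says that $uA(u)/A(0)$ is starlike of order $\alpha=1-c/2$. The representation gives
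\begin{align}\label{growth}
|A(u)|\ge2^{-c}|A(0)|,\qquad |A'(0)|\le c\,|A(0)|.
\end{align}
Put $u=(z-\ii)/(z+\ii)$. Then $z+\ii=2\ii/(1-u)$ and $z-x=(\ii-x)(1-\xi u)/(1-u)$ with $\xi=(x+\ii)/(x-\ii)$. Hence
\begin{align}\label{cayley}
F\in\St(c)\quad\Longrightarrow\quad A(u):=(z+\ii)^cF(z)\in\mathcal K_c ,
\end{align}
where $\tilde m$ is the image of $m$, completed by an atom of mass $c-m(\R)$ at $\xi=1$.

For $A=\sum a_ku^k$ and $B=\sum b_ku^k$ holomorphic on $\DD$, define the symmetric pairing
\[
\langle A,B\rangle_\rho:=\sum_{k\ge0}\frac{k!}{(c)_k}\,a_kb_k\,\rho^k\qquad(|\rho|<1),
\]
where $(c)_k=\Gamma(c+k)/\Gamma(c)$.

\begin{known}
Let $A,B\in\mathcal K_c$. Then $\rho\mapsto\langle A,B\rangle_\rho$ belongs to $\mathcal K_c$. For every holomorphic function $h$ on $\DD$ and every $|\rho|<1$, the ratio $\langle hA,B\rangle_\rho/\langle A,B\rangle_\rho$ lies in the closed convex hull of $h(\DD)$.
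\end{known}

This is \cite[Theorems 2.1 and 2.4]{Ru}. It is stated there for the Hadamard products $f*g$ and $f*(hg)$, with $g$ starlike and $f$ prestarlike of order $\alpha$. To obtain our form, take $g=uA/a_0$ and $f=\sum_k\frac{k!\,b_k}{(c)_k\,b_0}u^{k+1}$. The case $c=2$ goes back to the proof of the P\'olya--Schoenberg conjecture \cite{RS}.

\section{Stable functions of negative degree}\label{stable}

\subsection{Definition and first properties}

Let $\bm c\in[0,\infty)^n$. A zero-free holomorphic function $F$ on $\HH^n$ is \emph{stable of degree $-\bm c$}, written $F\in\St(\bm c)$, if
\begin{align}\label{def}
\boxed{\ \partial_j\log F(z)\in\Delta_{c_j}(z_j)\quad\text{for all }z\in\HH^n\text{ and all }j.\ }
\end{align}
We call $c_j$ the \emph{weight} of $z_j$. Stability is kept if we increase the weights, multiply by a non-zero constant, or freeze a variable at a point of $\HH$. We use four further rules.
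\begin{enumerate}
\item[(R1)] If a polynomial $Q$ has no zero in $\HH^n$ and has degree at most $N_j$ in $z_j$, then $Q^{-\theta}\in\St(\theta N_1,\dots,\theta N_n)$ for every $\theta>0$.
\item[(R2)] Let $F\in\St(\bm c)$, let $b\in\R^n$, and let $M$ be a matrix with non-negative entries and no zero row. Then $F(Mz+b)$ is stable, and $z_k$ has weight $\sum_{j:M_{jk}>0}c_j$. In particular, identifying two variables adds their weights.
\item[(R3)] If $F\in\St(\bm c)$, then $z_1^{-c_1}F(-1/z_1,z_2,\dots,z_n)\in\St(\bm c)$.
\item[(R4)] A locally bounded pointwise limit of functions of $\St(\bm c)$ is in $\St(\bm c)$ or is identically zero.
\end{enumerate}
Rule (R1) holds because $1/(\zeta-z)\in\Delta_1(z)$ when $\im\zeta\le0$. Rule (R2) follows from $M_{jk}\Delta_{c_j}((Mz+b)_j)\subset\Delta_{c_j}(z_k)$. In (R3), the new logarithmic derivative in $z_1$ is, by \eqref{rep},
\[
-\frac{c_1-m(\R)}{z_1}-\int_{x\neq0}\frac{m(dx)}{z_1+1/x},
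\]
which is again of the form \eqref{rep}. Rule (R4) combines the theorems of Montel and Hurwitz.

\subsection{The symbol theorem}

Let $\mathcal O(\HH^n)$ be the space of holomorphic functions with the topology of locally uniform convergence. Let $T:\mathcal O(\HH)\to\mathcal O(\HH^n)$ be linear and continuous. Its \emph{symbol} of order $c>0$ is
\[
K_T(z,w):=T\big[(\,\cdot+w)^{-c}\big](z)\qquad(z\in\HH^n,\ w\in\HH).
\]
For $F(x,y)$ holomorphic on $\HH\times\HH^p$ we put $TF(z,y):=T[F(\cdot,y)](z)$. This function is jointly holomorphic, because $y\mapsto F(\cdot,y)$ is holomorphic with values in $\mathcal O(\HH)$.

\begin{theorem}\label{symbol}
Let $T$ be as above, $c>0$ and $\bm d\in[0,\infty)^n$. The following are equivalent:
\begin{enumerate}
\item[(i)] $K_T\in\St(\bm d,c)$;
\item[(ii)] for every $p\ge0$ and $\bm e\in[0,\infty)^p$, the operator $T$ maps $\St(c,\bm e)$ into $\St(\bm d,\bm e)$.
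\end{enumerate}
When they hold, every $F\in\St(c,\bm e)$ satisfies
\begin{align}\label{lower}
|TF(z,y)|\ge|K_T(z,\ii)\,F(\ii,y)|.
\end{align}
\end{theorem}

\begin{proof}
To get (i) from (ii), take $F(x,w)=(x+w)^{-c}\in\St(c,c)$.

Assume (i) and let $F\in\St(c,\bm e)$. Put $u=\frac{x-\ii}{x+\ii}$ and $v=\frac{w-\ii}{w+\ii}$, so that
\[
(x+w)^{-c}=(2\ii)^c(x+\ii)^{-c}(w+\ii)^{-c}(1-uv)^{-c}.
\]
Let $t_k:=T[(x+\ii)^{-c}u^k]$. Expanding the last factor and using the continuity of $T$, we get
\[
B_z(v):=(2\ii)^{-c}(w+\ii)^cK_T(z,w)=\sum_k\frac{(c)_k}{k!}\,t_k(z)\,v^k .
\]
Write also $A_y(u):=(x+\ii)^cF(x,y)=\sum_ka_k(y)u^k$. By \eqref{cayley}, both $A_y$ and $B_z$ are in $\mathcal K_c$.

For $0<\rho<1$ set $F_\rho(x,y):=(x+\ii)^{-c}A_y(\rho u)$. Then
\begin{align}\label{pair}
TF_\rho(z,y)=\sum_ka_k(y)\,t_k(z)\,\rho^k=\langle A_y,B_z\rangle_\rho .
\end{align}
By Cauchy's estimates the series converges locally uniformly in $(z,y)$, so it can be differentiated term by term. The first part of Ruscheweyh's theorem and \eqref{growth} give
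\[
|TF_\rho(z,y)|\ge2^{-c}|A_y(0)B_z(0)|=|F(\ii,y)K_T(z,\ii)|>0 .
\]

Fix $(z,y)$. We have $\partial_{y_j}A_y=hA_y$, where $h(u)=\partial_{y_j}\log F(x,y)$. By \eqref{def}, all the values of $h$ lie in the single disc $\Delta_{e_j}(y_j)$. The second part of Ruscheweyh's theorem gives
\[
\partial_{y_j}\log TF_\rho=\frac{\langle hA_y,B_z\rangle_\rho}{\langle A_y,B_z\rangle_\rho}\in\Delta_{e_j}(y_j).
\]
Likewise $\partial_{z_j}B_z=gB_z$, where $g(v)=\partial_{z_j}\log K_T(z,w)$ takes its values in $\Delta_{d_j}(z_j)$ by (i). The pairing is symmetric, so $\partial_{z_j}\log TF_\rho\in\Delta_{d_j}(z_j)$.

Thus $TF_\rho\in\St(\bm d,\bm e)$. As $\rho\to1$ we have $F_\rho\to F$, hence $TF_\rho\to TF$, locally uniformly. The lower bound passes to the limit, and (R4) concludes.
\end{proof}

\paragraph{Remark:} For polynomials, the symbol criterion holds for operators acting on any number of variables \cite{BB}. Here it can fail for two. Let $c<\rho<1$, and use the coordinates \eqref{cayley} in each variable. The continuous functional
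\[
\sum_{k,l} f_{kl}\,u_1^ku_2^l\ \longmapsto\ \sum_k\frac{k!}{(c)_k}\,\rho^kf_{kk}
\]
has symbol $(1-\rho v_1v_2)^{-c}$, which is stable with weights $c$ by (R1). So is $(1-u_1u_2u_3)^{-c}$. Its image is $(1-\rho u_3)^{-1}$, which violates the second inequality in \eqref{growth}.

\subsection{Dirichlet and Markov-Krein averages}

The first consequence is a Grace--Walsh--Szeg\H{o} theorem. For equal weights $\beta/2$, the operator below is the one that sends $e^{tx}$ to the rank one HCIZ integral.

\begin{corollary}\label{gws}
Let $(D_j)$ be Dirichlet with positive parameters $(c_1,\dots,c_n)$ of sum $c$. If $F\in\St(c,\bm e)$, then
\[
\boxed{\ \E\,F\Big(\sum_jD_jz_j,\,y\Big)\in\St(c_1,\dots,c_n,\bm e).\ }
\]
\end{corollary}
\begin{proof}
The operator is continuous since $\HH$ is convex. By \eqref{dir} its symbol is $\prod_j(z_j+w)^{-c_j}$, which is in $\St(c_1,\dots,c_n,c)$.
\end{proof}

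Call a function \emph{tame} if, for every $\delta>0$, it is bounded on the set where all its variables have imaginary part at least $\delta$.

\begin{corollary}\label{avg}
Let $F\in\St(c,\bm e)$ and $X\in\MK_c$.
\begin{enumerate}
\item[(i)] If $X$ is bounded or $F$ is tame, then $\E F(z+X,y)\in\St(c,\bm e)$.
\item[(ii)] If $X$ takes its values in a compact subset of $(0,\infty)$, then $\E F(Xz,y)\in\St(c,\bm e)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) For bounded $X$ the operator is continuous. Its symbol $\E(z+w+X)^{-c}$ is in $\St(c,c)$ by Lemma \ref{mk} and (R2). For tame $F$, approximate $X$ by bounded variables of $\MK_c$ and use (R4). The limit is not zero, because \eqref{lower} bounds its modulus below by $|F(\ii,y)\,\E(z+\ii+X)^{-c}|>0$.

(ii) The operator is continuous. By \eqref{cut} at $\zeta=w/z$, its symbol is $\exp\{-c\int\log(xz+w)\mu(dx)\}$, with $\mu$ carried by $[0,\infty)$. Each $(xz+w)^{-c}$ is in $\St(c,c)$, and so is the symbol, by convexity of the discs.
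\end{proof}

\begin{corollary}\label{ggc}
The class $\MK_c$ decreases with $c$. Gaussian variables belong to every $\MK_c$. A non-negative variable belongs to every $\MK_c$ if and only if it is a GGC.
\end{corollary}
\begin{proof}
Let $X\in\MK_{c'}$ with $c'>c$. Apply Corollary \ref{avg}(i) to $(z+y)^{-c}\in\St(c',c)$ and let $z\to0$. This gives $X\in\MK_c$. Applied to $F(z)=\E(z+Y)^{-c}$, the same corollary shows that $\MK_c$ is closed under independent sums, which is the additive theorem of \cite{M26}.

Now $\gamma_k$ is the limit in law of $L\cdot\mathrm{Beta}(k,L-k)\in\MK_L$ as $L\to\infty$, so it is in every $\MK_c$. Sums, affine maps and limits give all GGC and all Gaussian variables. Conversely, let $X\ge0$ be in every $\MK_c$, and take $\gamma_c$ independent of $X$. Then $\E e^{-s\gamma_cX}=\E(1+sX)^{-c}$, so $\gamma_cX$ is a GGC by \eqref{cut}. Finally $\gamma_cX/c\to X$ in law as $c\to\infty$.
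\end{proof}

\subsection{Gaussian convolution in several variables}

The next operator acts on all the variables at once, and it needs a different proof.

\begin{theorem}\label{heat}
Let $G$ be a centered Gaussian vector in $\R^n$ whose covariance matrix $C$ has non-negative entries. If $F\in\St(\bm c)$, then $\E F(z+G)\in\St(\bm c)$.
\end{theorem}
\begin{proof}
Fix $\delta>0$ and let $\Omega=\{z:\im z_j>\delta\text{ for all }j\}$. Say that a holomorphic function $f$ on $\Omega$ is \emph{good} if it is zero-free, satisfies \eqref{def} on $\Omega$, and has every ratio $\partial^\alpha f/f$ bounded on $\Omega$. The function $F$ is good, by Cauchy's estimates for $\nabla\log F$. Put $f_t(z)=\E f(z+\sqrt t\,G)$. It suffices to find $t_0>0$, depending only on $\bm c,\delta,C$, such that $f_t$ is good for all $t\le t_0$ whenever $f$ is good. We then iterate up to $t=1$ and let $\delta\to0$.

For good $f$ and real $x$ we have
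\[
|f(z+x)/f(z)-1|\le e^{\sum_j c_j|x_j|/\delta}-1 .
\]
We can thus choose $t_0$ so that $\E|f(z+\sqrt tG)/f(z)-1|\le\frac12$ for $t\le t_0$. Then $f_t$ is zero-free, and each $\partial^\alpha f_t/f_t$ is bounded on $[0,t_0]\times\Omega$. It remains to check \eqref{def}.

The field $v=\nabla\log f_t$ solves the Burgers system
\[
\partial_tv_k=\tfrac12\sum_{j,l}C_{jl}\,\partial_j\partial_lv_k+(Cv)\cdot\nabla v_k .
\]
Let $v^+_l=\re v_l+\ii\max(\im v_l,0)$, which is bounded and Lipschitz in $z$. Let $W$ be a real Brownian motion with covariance $C$, and solve
\[
dZ_r=dW_r+Cv^+(t-r,Z_r)\,dr,\qquad Z_0=z\in\Omega .
\]
The entries of $C$ are non-negative, so the imaginary part of each coordinate of $Z_r$ is non-decreasing. In particular $Z_r$ stays in $\Omega$. It\^o's formula gives
\[
v_k(t,z)=\E\,v_k(0,Z_t)+\E\int_0^t\big(C(v-v^+)\cdot\nabla v_k\big)(t-r,Z_r)\,dr .
\]
The first term lies in $\Delta_{c_k}(z_k)$, since this disc is convex and contains $\Delta_{c_k}((Z_t)_k)$. Let $d(t)$ be the supremum, over $k$ and $z\in\Omega$, of the distance from $v_k(t,z)$ to $\Delta_{c_k}(z_k)$. The discs lie in the closed upper half-plane, so $|v_l-v_l^+|\le d$. Hence $d(t)\le\mathrm{const}\cdot\int_0^td(r)\,dr$, and $d=0$ by Gronwall's lemma.
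\end{proof}

\section{Directed polymers}\label{secpol}

Consider a finite directed acyclic graph with two marked vertices $o$ and $f$, and independent weights $X_e\ge0$ on its edges. The partition function is
\[
Z:=\sum_{\pi:\,o\to f}\ \prod_{e\in\pi}X_e ,
\]
where the sum runs over directed paths. Weights on vertices are included, by splitting each vertex into an edge.

\begin{theorem}\label{polymer}
Let $c>0$. If every $X_e$ is in $\MK_c$, then $Z\in\MK_c$. If every $X_e$ is a GGC, then $Z$ is a GGC.
\end{theorem}
\begin{proof}
The second statement follows from the first and Corollary \ref{ggc}. For the first, truncate the Dirichlet means to $[\delta,1/\delta]$. Since $\MK_c$ is closed under limits, we may assume $X_e\in[\delta,1/\delta]$. We may also assume that every vertex lies on a path from $o$ to $f$.

Let $V$ be a random vector with values in a compact subset of $(0,\infty)^n$. Call $V$ \emph{admissible} if
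\[
F_V(w,z):=\E\Big(w+\sum_jV_jz_j\Big)^{-c}\in\St(c,c,\dots,c).
\]
The constant vector $(1)$ is admissible. Three operations preserve admissibility.

\emph{Duplicating a coordinate} replaces $z_1$ by $z_1+z_{n+1}$. Rule (R2) applies.

\emph{Multiplying a coordinate by a weight $X_e$ independent of $V$} is Corollary \ref{avg}(ii).

\emph{Replacing two coordinates by their sum $S$} identifies two variables. By (R2) the result is stable, with weight $2c$ in the new variable $\zeta$. With the other variables fixed, it has the form $\varphi(\zeta)=\E(R+S\zeta)^{-c}$ with $R$ bounded. As $\zeta\to\ii\infty$,
\[
\zeta^c\varphi(\zeta)\to\E S^{-c}>0,\qquad \zeta^{c+1}\varphi'(\zeta)\to-c\,\E S^{-c}.
\]
By Lemma \ref{nev} the measure $m$ of $\varphi$ has mass $c$. The weight of $\zeta$ is therefore $c$ again.

Let $Z_v$ be the partition function from $o$ to $v$. We have $Z_o=1$ and $Z_v=\sum_{e=(u,v)}X_eZ_u$. Visit the vertices in a topological order. To append $Z_v$ to the vector of the earlier $Z_u$, duplicate $Z_u$ once for each edge $(u,v)$, multiply each copy by its weight, and add the copies. Each weight is independent of all that precedes it. Hence $(Z_v)_v$ is admissible.

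Let $z_f\to1$ and let the other $z_v\to0$. By (R4), $\E(w+Z)^{-c}\in\St(c)$, and Lemma \ref{mk} gives $Z\in\MK_c$.
\end{proof}

Two edges in series give back the product theorems of \cite{M26} and \cite{Bon15}. The theorem also covers the log-gamma polymer, and the polymer in an i.i.d.\ Gaussian environment in any dimension and at any temperature.

\begin{corollary}
Let $\mathcal Z$ solve the stochastic heat equation $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\lambda\mathcal Z\dot W$ on $\R$, with $\dot W$ a space-time white noise and $\mathcal Z(0,\cdot)=\delta_0$. For every $t>0$ and $x\in\R$, the variable $\mathcal Z(t,x)$ is a GGC. In particular it is infinitely divisible, self-decomposable and unimodal.
\end{corollary}
\begin{proof}
By Alberts, Khanin and Quastel \cite{AKQ}, $\mathcal Z(t,x)$ is a limit in law of positive multiples of point-to-point partition functions of the simple random walk in an i.i.d.\ Gaussian environment. The weights are log-normal, hence GGC, and the class of GGC is closed under limits.
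\end{proof}

\section{Random matrices without rotational invariance}\label{secrmt}

\subsection{A Heilmann--Lieb theorem}

\begin{theorem}\label{hl}
Let $c_1,\dots,c_n>0$ and let $a$ be a symmetric matrix with non-negative entries. Then
\[
\Phi_a(z):=\int_{\R_+^n}\exp\Big\{\ii\sum_jz_jr_j-\sum_{j,l}a_{jl}r_jr_l\Big\}\prod_jr_j^{c_j-1}dr_j
\]
belongs to $\St(\bm c)$. In particular it has no zero in $\HH^n$.
\end{theorem}
\begin{proof}
The function $\Phi_a$ is positive at purely imaginary points and is bounded by $\prod_j\Gamma(c_j)(\im z_j)^{-c_j}$. A diagonal entry $a_{jj}$ amounts to shifting $z_j$ by a Gaussian variable of variance $2a_{jj}$ and averaging. By Corollaries \ref{avg}(i) and \ref{ggc}, we may thus assume that the diagonal is zero.

As in \cite{HL}, we add one vertex at a time. For $n=1$, $\Phi_a=\Gamma(c_1)(\ii/z_1)^{c_1}$ is stable. For $n>1$, let $a'$ and $\bm c'$ be the data of the first $n-1$ vertices, and put $k=c_n$ and $b=(2a_{jn})_{j<n}$. By induction and (R2),
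\[
F(t,y):=\Phi_{a'}(y+tb)\in\St(L,\bm c')
\]
for all large $L$. This function is bounded uniformly in $t$, locally in $y$. Let $B_L$ be $\mathrm{Beta}(k,L-k)$. Corollary \ref{gws} gives
\[
\E F\big(LB_L\,t+(1-B_L)\,\ii/L,\ y\big)\in\St(k,\bm c').
\]
As $L\to\infty$ this converges to $g(t,y):=\E F(\gamma_kt,y)$, which is positive at imaginary points. Hence $g\in\St(k,\bm c')$ by (R4). Finally,
\[
\Phi_a(y,z_n)=\int_0^\infty e^{\ii z_nr}F(\ii r,y)\,r^{k-1}dr=\Gamma(k)\,(\ii/z_n)^k\,g(-1/z_n,y).
\]
The last equality is a change of variable when $z_n$ is imaginary, and it extends to $\HH$ by analyticity. Rule (R3) concludes.
\end{proof}

\begin{corollary}\label{quad}
If $X_1,\dots,X_n$ are independent GGC and $a_{jl}\ge0$, then $Q=\sum_{j,l}a_{jl}X_jX_l$ is a GGC.
\end{corollary}
\begin{proof}
Approximate each $X_j$ by a sum of independent scaled gamma variables and expand. This reduces the claim to $X_j=\gamma_{c_j}$ with $a$ symmetric. Let $c=\sum c_j$ and $\varphi(z)=\Phi_a(z,\dots,z)\in\St(c)$. We have $\E e^{-Q/\eta^2}=\mathrm{const}\cdot\eta^c\varphi(\ii\eta)$, so \eqref{rep} gives
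\[
\frac{d}{d\eta}\log\E e^{-Q/\eta^2}=\frac{c-m(\R)}{\eta}+\int\Big(\frac1\eta-\frac{\eta}{x^2+\eta^2}\Big)m(dx).
\]
Both terms are non-negative and the left side is integrable at infinity. Hence $m(\R)=c$. Integrating from $\eta=s^{-1/2}$ to infinity yields $\E e^{-sQ}=\exp\{-\frac12\int\log(1+sx^2)\,m(dx)\}$.
\end{proof}

\subsection{The averaged rank one HCIZ integral}

Let $\mathbf H$ be a random self-adjoint matrix with eigenvalues $\lambda_1,\dots,\lambda_N$. Let $\beta>0$ and $c=N\beta/2$. Put $X_{\mathbf H}=\sum_jD_j\lambda_j$, where $D$ is an independent Dirichlet vector with all parameters equal to $\beta/2$. The rank one HCIZ integral averaged over $\mathbf H$ is $\E e^{tX_{\mathbf H}}$, see \cite{MP}. By \eqref{dir},
\[
\E\det(z-\mathbf H)^{-\beta/2}=\E(z-X_{\mathbf H})^{-c}.
\]
For real matrices with $\beta=1$, or complex ones with $\beta=2$, the variable $X_{\mathbf H}$ has the law of $\bm v^*\mathbf H\bm v$, with $\bm v$ independent and uniform on the unit sphere. Complex Gaussian variables are always taken circular.

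\begin{theorem}\label{rmt}
Let $\mathbf A$ be a fixed self-adjoint matrix. In each case below there is a probability measure $\mu$ on $\R$ such that
\[
\boxed{\ \E\det(z-\mathbf H)^{-\beta/2}=\exp\Big\{-\frac{N\beta}{2}\int\log(z-x)\,\mu(dx)\Big\}\qquad(z\in\HH).\ }
\]
\begin{enumerate}
\item[(i)] $\beta>0$ and $\mathbf H=\mathbf A+\sum_{k=1}^pX_k\mathbf A_k$, where $\mathbf A_k$ is positive semi-definite of rank $n_k\ge1$ and the $X_k\in\MK_{\beta n_k/2}$ are independent.
\item[(ii)] $\beta\in\{1,2\}$ and $\mathbf H=\mathbf A+\sum_{k=1}^p\epsilon_k\bm g_k\bm g_k^*$, where the $\epsilon_k$ are fixed signs and the $\bm g_k$ are independent centered Gaussian vectors with arbitrary covariances.
\item[(iii)] $\beta\in\{1,2\}$ and $\mathbf H=\mathbf A+\mathbf W$, where the entries $(W_{jl})_{j\le l}$ are independent centered Gaussian variables. We assume either that $\mathbf A$ is diagonal, or that the matrix $a$ defined by $a_{jj}=\frac12\E W_{jj}^2$ and $a_{jl}=\frac1\beta\E|W_{jl}|^2$ for $j\ne l$ is positive semi-definite.
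\end{enumerate}
In (ii) and (iii), all matrices are real for $\beta=1$ and complex for $\beta=2$.
\end{theorem}
\begin{proof}
By Lemma \ref{mk}, it suffices to show that the left side is in $\St(c)$.

(i) For $(z,t)\in\HH^{1+p}$, the matrix $z-\mathbf A+\sum t_k\mathbf A_k$ has imaginary part at least $\im z$. Its determinant therefore has modulus at least $(\im z)^N$, and it has degree at most $n_k$ in $t_k$. By (R1), its power $-\beta/2$ is a tame element of $\St(c,\beta n_1/2,\dots,\beta n_p/2)$. Replace each $t_k$ in turn by $t_k-X_k$ and average, using Corollary \ref{avg}(i). Then let $t\to0$ and apply (R4).

(ii) Let $\mathbf A_k$ be the covariance of $\bm g_k$. Given $\bm v$, the variables $|\bm v^*\bm g_k|^2$ are independent, with the laws of $\frac2\beta\gamma_{\beta/2}\,\bm v^*\mathbf A_k\bm v$. Thus $X_{\mathbf H}$ has the same law as in case (i) with independent $X_k=\epsilon_k\frac2\beta\gamma_{\beta/2}$. These variables are allowed by Corollary \ref{ggc}.

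(iii) For $z\in\HH^N$ we have the absolutely convergent Gaussian integral
\[
\det(\operatorname{diag}z-\mathbf H)^{-\beta/2}=\mathrm{const}\int e^{\ii\bm x^*(\operatorname{diag}z-\mathbf H)\bm x}\,d\bm x
\]
over $\R^N$ or $\mathbb C^N$. With $r_j=|x_j|^2$, we have $\E e^{-\ii\bm x^*\mathbf W\bm x}=\exp\{-\sum_{j,l}a_{jl}r_jr_l\}$.

If $\mathbf A$ is diagonal, polar coordinates show that the averaged integral is a multiple of $\Phi_a(z_1-A_{11},\dots,z_N-A_{NN})$ with all $c_j=\beta/2$. Theorem \ref{hl} applies. If $a$ is positive semi-definite, the average is $\E\det(\operatorname{diag}(z+G)-\mathbf A)^{-\beta/2}$, with $G$ Gaussian of covariance $2a$. Then (R1) and Theorem \ref{heat} apply. In both cases we obtain an element of $\St(\beta/2,\dots,\beta/2)$, and we identify all the variables.
\end{proof}

In these ensembles, the averaged rank one HCIZ integral at finite $N$, taken at imaginary $t$, is thus exactly the high temperature integral of a deterministic probability measure. Case (ii) is the counterpart of the real-rootedness of mixed characteristic polynomials \cite{MSS}. In case (iii) with $\mathbf A=0$, $\E\det(z-\mathbf H)$ is a matching polynomial. Case (i) contains the Anderson model with uniform disorder on any finite graph for $\beta\le4$, since the uniform law is in $\MK_2$.

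\section{Energy exchange models}\label{seckmp}

Consider $n$ sites with parameters $c_j>0$ and energies $E_j\ge0$. We allow two moves on a pair of sites $j,l$, each using fresh independent variables.
\begin{itemize}
\item A \emph{collision} gives a $\mathrm{Beta}(c_j,c_l)$ fraction of $E_j+E_l$ to $j$ and the rest to $l$. When all $c_j=1$, this is the rule of Kipnis, Marchioro and Presutti \cite{KMP}.
\item An \emph{exchange} of size $0<\varepsilon<\min(c_j,c_l)$ swaps a $\mathrm{Beta}(\varepsilon,c_j-\varepsilon)$ fraction of $E_j$ with an independent $\mathrm{Beta}(\varepsilon,c_l-\varepsilon)$ fraction of $E_l$.
\end{itemize}
We also consider the \emph{harmonic process} \cite{FFG} on a finite graph. There, a fraction $u$ of $E_j$ jumps to each neighbour of $j$ at rate $u^{-1}(1-u)^{c_j-1}du$.

\begin{theorem}\label{kmp}
Start from independent energies $\theta_j\gamma_{c_j}$, with temperatures $\theta_j\in[0,\theta]$. Let $(E_j)$ be the state after a fixed finite sequence of moves, or the state of the harmonic process at a fixed time. Let $Y=\sum_ja_jE_j$ with $a_j\in[0,1]$. Then there is a positive measure $\tau$ on $[0,\theta]$, of mass at most $\sum_j c_j$, such that
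\begin{align}\label{thorin}
\E e^{sY}=\exp\Big\{-\int\log(1-sx)\,\tau(dx)\Big\}\qquad(s<1/\theta).
\end{align}
In particular $Y$ is a GGC. Along any sequence of such systems with $\operatorname{Var}Y/\theta^2\to\infty$, the standardized variable $Y$ converges to a Gaussian.
\end{theorem}
\begin{proof}
Initially $F(s)=\E e^{\sum s_jE_j}$ equals $\prod_j(1-\theta_js_j)^{-c_j}$. This function is holomorphic on the union of $\HH^n$ and $\{\re s_j<1/\theta\text{ for all }j\}$, and it is in $\St(\bm c)$. Each move replaces $s_j$ and $s_l$ by random convex combinations of them and averages. It therefore preserves holomorphy on this union.

A collision replaces both $s_j$ and $s_l$ by $Bs_j+(1-B)s_l$. This amounts to identifying the two variables and then applying Corollary \ref{gws} with weights $(c_j,c_l)$. For an exchange, Corollary \ref{gws} splits $s_j$ into two variables of weights $(c_j-\varepsilon,\varepsilon)$, and $s_l$ into two of weights $(c_l-\varepsilon,\varepsilon)$. We then identify each variable of weight $\varepsilon$ with the main variable of the other site. In both cases $F$ stays in $\St(\bm c)$.

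If all $a_j>0$, then $s\mapsto F(sa)$ is in $\St(\sum_j c_j)$. It is holomorphic and positive on $(-\infty,1/\theta)$, so its measure $m$ is carried by $[1/\theta,\infty)$. Integrating \eqref{rep} from $0$ gives \eqref{thorin}, with $\tau$ the image of $m$ under $x\mapsto1/x$. The measures $\tau$ allowed in the statement form a weakly compact set. Hence \eqref{thorin} passes to limits in law, which covers vanishing $a_j$.

For $B\sim\mathrm{Beta}(\varepsilon,c_j-\varepsilon)$ and $k\ge1$, we have $\E B^k=\varepsilon\int_0^1u^{k-1}(1-u)^{c_j-1}du+O(\varepsilon^2)$. So one exchange on each edge acts on polynomials of bounded degree as $1+\varepsilon\mathcal L+O(\varepsilon^2)$, where $\mathcal L$ generates the harmonic process. After $\lfloor t/\varepsilon\rfloor$ rounds, the moments given the initial state converge to those of the harmonic process at time $t$. The total energy is conserved, so the laws converge as well.

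Finally, by \eqref{thorin} the cumulants of $Y$ satisfy $0\le\kappa_k=(k-1)!\int x^k\tau(dx)\le(k-1)!\,\theta^{k-2}\kappa_2$ for $k\ge2$. This gives the central limit theorem.
\end{proof}

This is the counterpart of the results of \cite{BBL,Lig} for symmetric exclusion, and we followed their strategy.

\paragraph{Remark:} If collisions occur at Poisson times, Theorem \ref{kmp} holds conditionally on those times. It can fail after averaging over them: the energy of an initially empty site then has an atom at $0$, which a non-constant GGC cannot have.

\section{Conclusion and open questions}

The analogy between the $c$-convolution and the finite free convolution extends to several variables. Condition \eqref{def} is preserved by non-negative linear substitutions, by continuous one-variable operators with a stable symbol, and by Gaussian convolutions with non-negative covariances. We leave three questions open.
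\begin{itemize}
\item A stable symbol is not always enough for an operator acting on two variables. Is it enough for $F\mapsto\E F(z+X)$, when $X$ is a bounded random vector in $\R^n$?
\item Does Theorem \ref{rmt}(iii) hold when both the mean and the variance profile are arbitrary?
\item The generator of the symmetric inclusion process is formally that of symmetric exclusion with $-c$ places per site. It is not covered by Theorem \ref{kmp}. Does its generating function remain stable when it starts from independent negative binomial variables of shape $c$?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{MP} P. Mergny and M. Potters, Rank one HCIZ at high temperature: interpolating between classical and free convolutions, \emph{SciPost Phys.} 12 (2022), 022.
\bibitem{BCG} F. Benaych-Georges, C. Cuenca and V. Gorin, Matrix addition and the Dunkl transform at high temperature, \emph{Comm. Math. Phys.} 394 (2022).
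\bibitem{MSSff} A. Marcus, D. Spielman and N. Srivastava, Finite free convolutions of polynomials, \emph{Probab. Theory Related Fields} 182 (2022).
\bibitem{BB} J. Borcea and P. Br\"and\'en, The Lee--Yang and P\'olya--Schur programs I, \emph{Invent. Math.} 177 (2009).
\bibitem{HL} O. Heilmann and E. Lieb, Theory of monomer-dimer systems, \emph{Comm. Math. Phys.} 25 (1972).
\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava, Interlacing families II, \emph{Ann. of Math.} 182 (2015).
\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. Liggett, Negative dependence and the geometry of polynomials, \emph{J. Amer. Math. Soc.} 22 (2009).
\bibitem{Lig} T. Liggett, Distributional limits for the symmetric exclusion process, \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{M26} P. Mergny, Stability of the Markov-Krein transform under classical convolutions, arXiv:2610.18436 (2026).
\bibitem{Bon15} L. Bondesson, A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables, \emph{J. Theoret. Probab.} 28 (2015).
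\bibitem{LR} A. Lijoi and E. Regazzini, Means of a Dirichlet process and multiple hypergeometric functions, \emph{Ann. Probab.} 32 (2004).
\bibitem{Bon92} L. Bondesson, \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}, Lecture Notes in Statistics 76, Springer, 1992.
\bibitem{Ru} S. Ruscheweyh, \emph{Convolutions in Geometric Function Theory}, Presses de l'Universit\'e de Montr\'eal, 1982.
\bibitem{RS} S. Ruscheweyh and T. Sheil-Small, Hadamard products of schlicht functions and the P\'olya--Schoenberg conjecture, \emph{Comment. Math. Helv.} 48 (1973).
\bibitem{AKQ} T. Alberts, K. Khanin and J. Quastel, The intermediate disorder regime for directed polymers in dimension $1+1$, \emph{Ann. Probab.} 42 (2014).
\bibitem{KMP} C. Kipnis, C. Marchioro and E. Presutti, Heat flow in an exactly solvable model, \emph{J. Stat. Phys.} 27 (1982).
\bibitem{FFG} C. Franceschini, R. Frassek and C. Giardin\`a, Integrable heat conduction model, \emph{J. Math. Phys.} 64 (2023).
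\end{thebibliography}
\end{document}
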